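# Some Optimal Distribution-free Tests for Hidden Relationships among Several Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula based dependency measures are often scaled so that a monotone relationship among the variables receives the value one. In this article, we determine how much of such a relationship must be present before it can be detected. Suppose that a $d$-dimensional random vector falls on an unknown monotone curve with probability $\varepsilon$. We prove that the minimax detection boundary for testing independence with $n$ observations is $\varepsilon\asymp(n\log n)^{-(d-1)/d}$. So, the curve can be detected even when it carries far fewer observations than the longest monotone chain produced by chance. We also find the boundary for arbitrary relationships of dimension $s$, for every $1\le s<d$. It is $(n\log n)^{-(d-s)/d}$ for $s\le d/2$ and $n^{-2(d-s)/(3d-2s)}$ for $s>d/2$. A single multi-scale test without tuning parameters attains the boundary for monotone curves and for all $s\le d/2$. This test is distribution-free, and it is invariant under permutations and strictly monotone transformations of the variables.

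## 1 Introduction

Tests of independence among $d\ge2$ continuous random variables are often based on ranks, since this makes them distribution-free. Examples include the test of Hoeffding (1948) and the dyadic procedures of Ma and Mao (2019) and Zhang (2019). Building on Póczos et al. (2012), Roy et al. (2019) introduced a measure $I_\sigma$. It is the Gaussian kernel distance between the copula and the uniform copula $\Pi$, scaled to equal $1$ at the maximum copula $\mathsf M$. They observed that monotone and non-monotone relationships favor different bandwidths $\sigma$, and they constructed consistent tests by aggregating several bandwidths. But consistency does not tell us how weak a relationship can be found, whether non-monotone relationships are really harder to find, or whether ranks lose anything.

Optimal rates are known for alternatives with smooth densities (see, e.g., Berrett et al., 2021; Albert et al., 2022). These results do not cover variables that obey an exact relationship part of the time. The simplest such alternative is $(1-\varepsilon)\Pi+\varepsilon\mathsf M$, for which $I_\sigma=\varepsilon$ at every bandwidth. Arias-Castro et al. (2020) studied bivariate mixtures of this kind, where the dependent component is concentrated near a known line.

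For an unknown curve, a natural benchmark is the number of points that a curve can pick up by chance (Arias-Castro et al., 2005). For planar curves of Hölder smoothness $a\in(1,2]$ in uniform noise, Arias-Castro et al. (2006) obtained detection at this benchmark, which is $n^{1/(1+a)}$ points. For monotone curves, the benchmark is the length of the longest chain, which has order $n^{1/d}$ (Bollobás and Winkler, 1988). García and González-López (2014) used this length as a test statistic for $d=2$.

A related problem is the detection of a path in a lattice of Gaussian variables. In the plane, Arias-Castro et al. (2008) and Chatterjee and Zeitouni (2018) showed that a logarithmic gain is possible, with upper and lower bounds that differ by a logarithmic factor. In higher dimensional lattices, the paths of Benjamini et al. (1998) rule out such a gain.

In this article, we show that in every dimension $d\ge2$, the number of observations needed on an unknown monotone curve has the exact order
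$$n^{1/d}/(\log n)^{(d-1)/d}.$$
The gain over the longest chain comes from random sampling itself, which produces clumps, clumps of clumps, and so on. Our test finds this hierarchy by combining the scales multiplicatively. It achieves the same rate for all curves of bounded length, and no test, whether based on ranks or not, has a better rate even for increasing curves.

The rest of the article is arranged as follows. Section 2 defines the alternatives and Section 3 introduces the statistic. In Section 4, we study the power of our tests, and in Section 5, we prove their optimality. Section 6 contains some concluding remarks. The proofs are collected in the Appendix.

## 2 Measures of hidden dependency

Let $\mathbf X=(X_1,\ldots,X_d)$ have continuous marginals and copula distribution $\mathsf C$. The dimension $d$ is fixed throughout. We call a set *monotone* if it is totally ordered in the coordinate-wise order, possibly after reversing some of the axes. Define
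$$\mu_{\rm mon}(\mathbf X)=\sup\{\mathsf C(\Gamma):\ \Gamma\subset[0,1]^d\text{ is a monotone Borel set}\}.$$
If $\mathbf X$ falls on a monotone curve with probability $\varepsilon$, then $\mu_{\rm mon}(\mathbf X)\ge\varepsilon$. In particular, $\mu_{\rm mon}$ equals $1$ when the variables are strictly monotone functions of each other.

To describe more general relationships, let $N_j(\Gamma)$ be the number of open dyadic cubes of side $2^{-j}$ that meet a Borel set $\Gamma\subset[0,1]^d$. For $1\le s<d$, $\Lambda\ge1$ and $\delta\ge0$, define
$$\mu^{\delta}_{s,\Lambda}(\mathbf X)=\sup\{\mathsf C(\Gamma):\ N_j(\Gamma)\le\Lambda2^{js}\text{ for all }j\ge 0\text{ with }2^{-j}\ge\delta\},$$
and write $\mu_{s,\Lambda}=\mu^0_{s,\Lambda}$.

Curves of bounded length, such as circles, parabolas and the letter W, correspond to $s=1$. Lipschitz surfaces of dimension $m$ correspond to $s=m$. A positive $\delta$ allows the relationship to be blurred by noise of size $\delta$. Nothing is assumed about the distribution of the mass inside or outside $\Gamma$.

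**Lemma 1.** *These measures are invariant under permutations and strictly monotone transformations of the variables. Moreover, $\mu_{\rm mon}\le\mu_{1,d}$, and $\mu_{\rm mon}=\mu_{s,\Lambda}=0$ under the hypothesis $H_0$ of independence.*

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *detection boundary* $\varepsilon_n^*(\mu)$ of a measure $\mu$ is the infimum of all $\varepsilon$ for which some level $\alpha$ test of $H_0$, based on $n$ observations, has power at least $1-\beta$ whenever $\mu(\mathbf X)\ge\varepsilon$.

## 3 The proposed statistic

Let $\mathbf R^{(1)},\ldots,\mathbf R^{(n)}$ be the coordinate-wise rank vectors of $n\ge2$ independent copies of $\mathbf X$. Put
$$J=\lceil\log_2n\rceil+1,\qquad \rho=(e/n)^{d-1},\qquad \lambda_j=\frac1{4J\rho\,2^{jd}}\quad(0\le j\le J).$$

A *grid* is specified by a shift $h\in\{0,\ldots,2^{J-1}-1\}$ and an orientation for each axis. Depending on the orientation, a rank $R$ on that axis is replaced by $h+R-1$ or by $h+n-R$. The observations then occupy $n$ sites of $\{0,\ldots,2^J-1\}^d$. We divide this lattice into dyadic blocks of sides $1,2,\ldots,2^J$.

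For a block $Q$ of side $1$, let $Z_Q=1$ if it is occupied and $Z_Q=0$ otherwise. For a block of side $2^j$ with $j\ge1$, define $Z_Q$ from its $2^d$ children $Q'$ by
$$1+\lambda_jZ_Q=\prod_{Q'}(1+\lambda_jZ_{Q'}).\tag{1}$$
Let $Z$ be the value obtained for the whole lattice. Our statistic is
$$T_n=\text{the average of }\ Z/(2\rho\,2^{Jd})\ \text{ over all grids}.$$
Empty blocks have $Z_Q=0$. So, one grid needs $O(n\log n)$ arithmetic operations, and $T_n$ needs $O(n^2\log n)$.

The next lemma shows that $Z$ examines every subset of the sample and rewards the subsets that meet few blocks.

**Lemma 2.** *For a nonempty set $A$ of sites, let $b_j(A)$ be the number of blocks of side $2^j$ that meet $A$, and let*
$$w(A)=\lambda_0^{|A|-1}\,2^{-d\sum_{j=0}^{J-1}(b_j(A)-1)}.$$

*(a) If (1) is started from arbitrary values $z_y$ at the sites $y$, then $Z=\sum_{A\ne\emptyset}w(A)\prod_{y\in A}z_y$.*

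*(b) Let $y_1,\ldots,y_r$ be distinct sites, and let $2^{j_i}$ be the side of the smallest block containing $y_i$ and $y_{i+1}$. Then $w(\{y_1,\ldots,y_r\})\ge\prod_{i=1}^{r-1}\lambda_{j_i}$.*

**Theorem 1.** *$T_n$ is invariant under permutations and strictly monotone transformations of the variables. Under $H_0$, it is distribution-free, and $\mathrm E\,T_n\le1$ for every $n$.*

## 4 Tests of independence

We reject $H_0$ when $T_n$ exceeds the $(1-\alpha)$-th quantile of its null distribution. This quantile can be tabulated using random permutations. By Theorem 1 it is at most $1/\alpha$, so one can also use $1/\alpha$ as the cut-off. The following result holds for either choice.

**Theorem 2.** *Let $1\le s<d$, $\Lambda\ge1$, $0<\eta\le1/4$ and $\delta_n=n^{-\eta-1/d}$. There is a constant $K$ such that, for all large $n$, the test based on $T_n$ has power at least $1-\beta$ whenever*
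$$\mu^{\delta_n}_{s,\Lambda}(\mathbf X)\ge K(n\log n)^{-(d-s)/d}.$$
*In particular, this holds with $\mu_{s,\Lambda}$ in place of $\mu^{\delta_n}_{s,\Lambda}$, and for $s=1$, with $\mu_{\rm mon}$.*

The test does not use $s$, $\Lambda$ or $\eta$. The proof also applies to the faster version that uses one randomly chosen grid. One cannot take $\eta=0$, because for $\delta=n^{-1/d}$ the uniform copula itself has $\mu^\delta_{s,\Lambda}$ of order $n^{-(d-s)/d}$.

The logarithm in Theorem 2 comes from a property of uniform random points. The typical gap among $k$ such points is $1/k$. But we can delete points so that the geometric mean of the remaining gaps becomes smaller by a factor of order $\log k$.

**Lemma 3.** *Let $0<\eta\le1/4$, let $k$ be a power of $2$, and put $\omega=2^{13}/(\eta k\log_2k)$. With probability tending to $1$ as $k\to\infty$, a Poisson process of rate $k$ on $[0,1)$ contains points $t_1<\cdots<t_r$, for some $r\ge2$, such that*
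$$\prod_{i=1}^{r-1}\max\{t_{i+1}-t_i,\ k^{-1-\eta}\}\le\omega^r.$$

For comparison, consider the statistic $\widehat I_{\sigma,n}$ of Roy et al. (2019) with a fixed bandwidth. Changing $k$ observations changes it by $O(k/n)$, and $\sqrt n\,\widehat I_{\sigma,n}$ has a continuous limiting null distribution. So, its power against $(1-\varepsilon)\Pi+\varepsilon\mathsf M$ tends to $\alpha$ whenever $\varepsilon=o(n^{-1/2})$.

When $s>d/2$, counting coincidences at one suitable scale gives a better rate than Theorem 2.

**Theorem 3.** *Let $d/2<s<d$ and $\Lambda\ge1$. There are a randomized rank test and a constant $K$ such that, for all large $n$, the test has level $\alpha$, and its power is at least $1-\beta$ whenever $\mu_{s,\Lambda}(\mathbf X)\ge Kn^{-2(d-s)/(3d-2s)}$.*

## 5 Optimality of the proposed tests

The lower bounds below hold for all tests that have level $\alpha$ at the single distribution $\Pi$. So, they also apply to tests that know the null marginals and use the actual observations.

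**Theorem 4.** *There is a constant $c>0$ such that the following holds for all large $n$ and $\varepsilon=c(n\log n)^{-(d-1)/d}$. Every test of level $\alpha$ at $\Pi$ has power less than $1-\beta$ against some mixture $(1-\varepsilon)\Pi+\varepsilon\nu$, where $\nu$ is carried by a strictly increasing curve and has marginal densities bounded by $5$.*

**Theorem 5.** *Let $1\le s<d$, and define*
$$\varepsilon_n(s)=\begin{cases}(n\log n)^{-(d-s)/d}&\text{if } s\le d/2,\\ n^{-2(d-s)/(3d-2s)}&\text{if } s>d/2.\end{cases}$$
*There is a constant $c>0$ such that, for all large $n$, every test of level $\alpha$ at $\Pi$ has power less than $1-\beta$ against some copula with $\mu_{s,1}\ge c\,\varepsilon_n(s)$.*

Theorems 2–5 together give our main result.

**Theorem 6.** *For every $d\ge2$, $1\le s<d$ and $\Lambda\ge1$,*
$$\varepsilon_n^*(\mu_{\rm mon})\asymp(n\log n)^{-(d-1)/d}\qquad\text{and}\qquad\varepsilon_n^*(\mu_{s,\Lambda})\asymp\varepsilon_n(s).$$
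*All these rates are attained by distribution-free tests. The test based on $T_n$ attains them simultaneously for $\mu_{\rm mon}$ and for all $s\le d/2$.*

## 6 Discussion

We have found the order of the smallest hidden relationship that a test of independence can detect. In this minimax sense, ranks lose at most a constant factor, and curves of bounded length are no harder to detect than increasing ones. For $s\le d/2$, the optimal test behaves as if the chance benchmark were computed with $n\log n$ observations. Since $T_n$ is designed for concentrated dependence, it can be combined with a test of Roy et al. (2019), each at level $\alpha/2$. The combination keeps both invariance properties and the rate of Theorem 2, and it is consistent against every fixed alternative.

Our results have some limitations. The constants are not sharp, and we make no claim about the size of the gain in small samples. For $s>1$, the lower bound uses irregular sets, and the smaller class of Lipschitz surfaces may have a lower boundary. The test in Theorem 3 uses the value of $s$. Sharp constants, and the case where $d$ grows with $n$, remain to be studied.

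## Appendix

Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $d,s,\Lambda,\eta,\alpha$ and $\beta$, but not on $n$, $r$, $K$ or the alternative.

**Proof of Lemma 1.** The transformations in question act on $\mathsf C$ through symmetries of the unit cube, and these preserve monotone sets and open dyadic cubes. After reversing axes, the indices of the cubes met by a monotone set form a chain in $\{1,\ldots,2^j\}^d$. So, there are at most $d2^j$ of them. Finally, a set with $N_j(\Gamma)\le\Lambda2^{js}$ for all $j$ has volume at most $\inf_j\Lambda2^{j(s-d)}=0$. ∎

**Proof of Lemma 2.** Expanding (1) gives
$$Z_Q=\sum_{\mathcal S}\lambda_j^{|\mathcal S|-1}\prod_{Q'\in\mathcal S}Z_{Q'},$$
where $\mathcal S$ runs over the nonempty sets of children. By induction, the coefficient of $\prod_{y\in A}z_y$ in $Z$ is $\prod_{j=1}^J\lambda_j^{b_{j-1}-b_j}$. Since $b_0=|A|$, $b_J=1$ and $\sum_{j=1}^Jj(b_{j-1}-b_j)=\sum_{j=0}^{J-1}(b_j-1)$, this coefficient equals $w(A)$.

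For (b), note that $b_j-1\le\#\{i:j_i>j\}$. Summing over $j$ gives $\sum_j(b_j-1)\le\sum_ij_i$. ∎

**Proof of Theorem 1.** The transformations only permute the values of $Z$ among the grids. Under $H_0$, the $d$ rankings are independent uniform permutations, so $T_n$ is distribution-free. Any $r\le n$ given sites are all occupied with probability at most
$$\{n(n-1)\cdots(n-r+1)\}^{-(d-1)}\le(n!)^{-r(d-1)/n}\le\rho^r.$$
By Lemma 2(a), $\mathrm EZ$ is at most the output of (1) started from the value $\rho$ at every site. Write the value of this deterministic recursion on blocks of side $2^j$ as $\rho2^{jd}x_j$, and put $\theta=1/(4J)$. Then $x_0=1$ and
$$1+\theta x_j=(1+\theta x_{j-1}2^{-d})^{2^d}\le e^{\theta x_{j-1}}.$$
If $x_{j-1}\le2$, this gives $x_j\le x_{j-1}+\theta x_{j-1}^2\le x_{j-1}+1/J$. By induction, $x_j\le1+j/J$ for all $j\le J$, and hence $\mathrm EZ\le2\rho2^{Jd}$. ∎

The scores in the next proof merge much like the variables in the recursion of Collet et al. (1984) and Derrida and Retaux (2014). Repeated squaring over ranges of scales was used by Chatterjee and Zeitouni (2018) for Gaussian quadratic forms.

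**Proof of Lemma 3.** Let $B_0$ be the largest power of $4$ not exceeding $(\eta/2)\log_2k$, and let $u=2^{10}/B_0$. Then $u/k\le\omega$, and $u\le1$ for large $k$.

For a set $A$ of $r\ge1$ points, let $G(A)$ be the product of truncated gaps appearing in the lemma. For a dyadic interval $I$, define the score
$$S_I=\max_A\ \log_2\frac{(u/k)^{|A|}}{|I|\,G(A)},$$
where $A$ runs over the nonempty sets of Poisson points in $I$, and $\max\emptyset=-\infty$. Scores of disjoint intervals of equal length are i.i.d. Call a triple $(\Delta,\kappa,B)$ *valid* if dyadic intervals of length $\Delta$ satisfy
$$\Pr(S_I\ge y)\ge\tfrac13\min\{1,\kappa2^{-y}\}\qquad\text{for }y=1,\ldots,B.$$

*First step: $(1/k,\,u^2/4,\,B_0)$ is valid.* For $1\le y\le B_0$, the dyadic number $g=u^22^{-y}/k$ lies in $[k^{-1-\eta},1/k]$ when $k$ is large. Cut an interval $I$ of length $1/k$ into $1/(kg)$ pieces of length $g$. If some piece contains two points, then $S_I\ge y$. Each piece does so with probability at least $(kg)^2/6$. So,
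$$\Pr(S_I\ge y)\ge1-e^{-kg/6}\ge u^22^{-y}/12.$$

*Second step.* Suppose that $(\Delta,\kappa,B)$ is valid, where $1/k\le\Delta\le2^{-B}$, $\kappa\le1$, and $B\ge64$ is a power of $4$. We show that $(2^B\Delta,\ c_0\kappa^2B^2,\ B/4)$ is valid, with $c_0=1/2304$.

Cut an interval $I$ of length $2^B\Delta$ into $2^B$ pieces $v$. By validity, their scores dominate i.i.d. variables $\xi_v$ with $\Pr(\xi_v=x)=\kappa2^{-x}/6$ for $x=1,\ldots,B$, and $\xi_v=-\infty$ otherwise. Say that two distinct pieces $v,v'$ have *height* $i$ if the smallest dyadic interval containing both has length $2^i\Delta$. Joining their optimal sets adds one gap of length at most $2^i\Delta$. Therefore,
$$S_I\ge\xi_v+\xi_{v'}-B-i.$$

Fix $1\le y\le B/4$. Let $N$ be the number of pairs, of any height $1\le i\le B/4$, for which
$$\xi_v+\xi_{v'}=B+i+y\quad\text{and}\quad\max(\xi_v,\xi_{v'})\le7B/8.$$
Then $N>0$ implies $S_I\ge y$. There are $2^{B+i-2}$ pairs of height $i$. For each of them, every integer $\xi_v\in(5B/8,7B/8]$ leads to an admissible value of $\xi_{v'}$. Hence
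$$\mathrm EN\ge\sum_{i=1}^{B/4}2^{B+i-2}\cdot\frac B4\cdot\frac{\kappa^2}{36}\,2^{-(B+i+y)}=c_0\kappa^2B^22^{-y}.$$
Given the values at a counted pair $\{v,v'\}$, the expected number of other counted pairs containing $v$ is at most
$$\sum_{i=1}^{B/4}2^{i-1}2^{-(B+i+y-\xi_v)}\le B2^{-B/8}\le\tfrac12,$$
and the same holds for $v'$. Disjoint pairs are independent. So, $\mathrm EN^2\le(\mathrm EN)^2+2\mathrm EN$, and
$$\Pr(N>0)\ge(\mathrm EN)^2/\mathrm EN^2\ge\tfrac13\min\{1,\mathrm EN\}.$$

*Third step.* Put $B_t=4^{-t}B_0$, $\kappa_0=u^2/4$ and $\kappa_{t+1}=\min\{1,c_0\kappa_t^2B_t^2\}$. The numbers $a_t=c_0\kappa_tB_t^2/16$ satisfy $a_0\ge2$, and $a_{t+1}=a_t^2$ as long as $\kappa_{t+1}<1$. Since $a_t\le B_0^2$, we reach $\kappa_t=1$ at some $t\le1+\log_2(2\log_2B_0)$. At that time,
$$B_t\ge B_0/(16\log_2^2B_0)\to\infty.$$
One more application of the second step gives a dyadic length $\Delta$ for which $\Pr(S_I\ge5)\ge1/3$. All lengths used lie between $1/k$ and $2^{4B_0/3}/k\le k^{\eta-1}$, so each application was legitimate.

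*Fourth step.* Put $M=1/\Delta$, which tends to infinity. With probability tending to $1$, the number $m$ of intervals of length $\Delta$ with score at least $5$ is at least $M/4$. Let $A$ be the union of their optimal sets. The $m-1$ new truncated gaps have sum at most $2$. So, their product is at most $\{2/(m-1)\}^{m-1}\le(16\Delta)^{m-1}$. Therefore,
$$\frac{(u/k)^{|A|}}{G(A)}\ge\frac{(32\Delta)^m}{(16\Delta)^{m-1}}\ge\frac{16\cdot2^{M/4}}{M}\ge1.\qquad∎$$

**Proof of Theorem 2.** We use the following fact twice.

(F) If positive random variables $V_1,\ldots,V_{r-1}$ satisfy $\Pr(V_i>y)\le C/y$ for all $y>0$, then $\prod_iV_i\le C_1^r$ with probability at least $1-\beta/4$, for some constant $C_1$.

It follows from Markov's inequality applied to $\sum_i\log^+V_i$, and it needs no independence.

We work on the copula scale. Put $\varepsilon=K(n\log n)^{-(d-s)/d}$ with $K\ge1$. Choose a set $\Gamma$ as in the definition of $\mu_{s,\Lambda}^{\delta_n}$ with $\mathsf C(\Gamma)\ge\varepsilon/2$, and let $\nu=\mathsf C(\,\cdot\mid\Gamma)$. Let $k$ be the power of $2$ in $(n\varepsilon/8,n\varepsilon/4]$.

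With probability tending to $1$, the number of observations in $\Gamma$ exceeds an independent Poisson variable with mean $k$. So, we may assume that the sample contains a Poisson process with intensity $k\nu$. For large $n$, we have $n^{s/(2d)}\le k\le n^{s/d}$, and hence
$$k^{-1-\eta}\ge\delta_n^s\qquad\text{and}\qquad\omega\le CK^{-1}(n\log n)^{-s/d}.\tag{2}$$

*First step: from the line to the cube.* Let $j_*$ be the largest $j$ with $2^{-j}\ge\delta_n$. The boundaries of dyadic cubes have $\mathsf C$-measure zero. List the cubes of side $2^{-j_*}$ so that the descendants of each larger dyadic cube are consecutive. Cut the circle $\mathbb R/\mathbb Z$, in this order, into arcs whose lengths are the $\nu$-masses of these cubes. For each $j\le j_*$, the cubes of side $2^{-j}$ then correspond to at most $\Lambda2^{js}$ nonempty arcs.

Take a Poisson process $\mathcal P$ of rate $k$ on $[0,1)$, and rotate it by an independent uniform amount. Send each rotated point to the cube of its arc, and place it there according to the conditional law of $\nu$. This produces a Poisson process with intensity $k\nu$.

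Condition on $\mathcal P$, and take the points $t_1<\cdots<t_r$ given by Lemma 3, with truncated gaps $g_i$. Let $\ell_i$ be the side of the smallest dyadic cube, of side at least $2^{-j_*}$, that contains the images of $t_i$ and $t_{i+1}$. The event $\ell_i>2^{-j}$ requires an endpoint of one of the arcs of level $j$ to fall between the two rotated points. So,
$$\Pr(\ell_i>2^{-j}\mid\mathcal P)\le\Lambda2^{js}g_i\qquad\text{for } j\le j_*.$$
By (2), we also have $2^{-j_*s}\le2^sg_i$. Together, these give $\Pr(\ell_i^s/g_i>y\mid\mathcal P)\le2^s\Lambda/y$ for all $y>0$. By (F), with probability at least $1-\beta/4-o(1)$,
$$\prod_{i=1}^{r-1}\ell_i^s\le(C\omega)^r.\tag{3}$$

*Second step: from the cube to the ranks.* Note that $\delta_n\ge n^{-3/4}$. By Chernoff's bound, with probability tending to $1$, every dyadic interval of length $\ell\ge\delta_n$ on every axis contains at most $2n\ell$ observations. On this event, the ranks of the $i$-th and $(i+1)$-th selected observations differ by at most $2n\ell_i$ in each coordinate.

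Now choose a grid uniformly at random. These two observations fall in different blocks of side $2^j$ with probability at most $2dn\ell_i2^{-j}$. So, (F) applies to $2^{j_i}/(n\ell_i)$, where $j_i$ is as in Lemma 2(b). For a fraction at least $1-\beta/4$ of the grids, we get $\prod_i2^{j_i}\le C^r\prod_in\ell_i$. For these grids, Lemma 2, (3) and (2) give
$$Z\ge\prod_{i=1}^{r-1}\lambda_{j_i}\ge\frac{c^r}{(n\log n)^{r-1}}\prod_{i=1}^{r-1}\ell_i^{-d}\ge(cK^{d/s})^r\,n\log n.$$
Choose $K$ so that $cK^{d/s}\ge1$. Since $2\rho2^{Jd}\le Cn$, we obtain $T_n\ge c\log n>1/\alpha$ for large $n$. All error probabilities above are uniform over the alternatives. ∎

**Proof of Theorem 3.** We use the two-sample statistic of Chan et al. (2014). Let $M\asymp n^{2/(3d-2s)}$ be a power of $2$. Then $M^{s-d}\asymp\varepsilon_n(s)$, and $n/M$ grows like a power of $n$.

Use the first half of the sample to cut each axis into $M$ intervals at equally spaced sample quantiles. With probability tending to $1$, each interval has marginal probability between $1/(2M)$ and $2/M$. Condition on such a partition. Let $u$ and $v$ be the vectors of cell probabilities under the joint distribution and under the product of its marginals, respectively. Then $\|v\|_2\le(2/M)^{d/2}$.

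Put $m=n/(4d+4)$. From the second half of the sample, take a Poisson($m$) number of observations. Also form an independent Poisson($m$) number of artificial vectors, each taking its $d$ coordinates from $d$ unused observations. We accept $H_0$ if the observations run out, which has probability $o(1)$. Apart from this event, the two sets of cell counts $A_x$ and $B_x$ are independent Poisson variables.

Define $V=\sum_x\{(A_x-B_x)^2-A_x-B_x\}$ and $\Delta=\|u-v\|_2$. The Poisson moments give
$$\mathrm EV=m^2\Delta^2,\qquad \mathrm{Var}\,V=\sum_x\{2m^2(u_x+v_x)^2+4m^3(u_x+v_x)(u_x-v_x)^2\}.$$
We reject when $V>C_2mM^{-d/2}$. This is a rank test. By Chebyshev's inequality, it has level $\alpha$ for a suitable constant $C_2$ and large $n$.

Under the alternative, put $\varepsilon=K\varepsilon_n(s)$. A dyadic cube of side $1/M$ meets at most $4^d$ cells. So, some set of at most $CM^s$ cells has $u$-mass at least $\varepsilon/2$. Its $v$-mass is at most $CM^{s-d}\le\varepsilon/4$ for large $K$. The Cauchy–Schwarz inequality gives $\Delta^2\ge c\varepsilon^2M^{-s}$. Hence $m\Delta^2\ge cK^2M^{-d/2}$ and $m\Delta\ge cK$. It follows that
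$$\frac{\mathrm{Var}\,V}{(\mathrm EV)^2}\le2y^2+4y,\qquad\text{where }\ y=\frac{2\|v\|_2+\Delta}{m\Delta^2}\le\frac CK.$$
For large $K$, $\mathrm EV$ exceeds twice the cut-off, and Chebyshev's inequality completes the proof. ∎

For the lower bounds, it is enough to find a prior on the alternatives under which the law of the sample has total variation distance less than $1-\alpha-\beta$ from $\Pi^{\otimes n}$. The usual second moment (see Ingster and Suslina, 2003) is too large when $s<d/2$. We instead average the likelihood ratio under the alternative, in the spirit of the size-biasing argument of Birkner (2004), and then take a fractional moment.

Call a tuple of points *separated* if their first coordinates differ pairwise by at least $n^{-3}$.

**Lemma L1.** *Let $\nu$ be a random probability measure on $[0,1]^d$ whose first marginal has density at most $4$. Suppose that, for each $r\ge1$, the restriction of $\mathrm E\nu^{\otimes r}$ to separated tuples has a density $p_r$. Let $\bar P=\mathrm E\{(1-\varepsilon)\Pi+\varepsilon\nu\}^{\otimes n}$. Then, for $0<\gamma\le1$,*
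$$\tfrac12\,\mathrm{TV}^2(\bar P,\Pi^{\otimes n})\le\frac4n+\sum_{r=1}^n\binom nr\varepsilon^{r(1+\gamma)}\int p_r^{1+\gamma}.$$

*Proof.* Let $S$ be the set of indices of the observations drawn from $\nu$, and let $E$ be the event that these observations $\mathbf X_S$ are separated. Then $\Pr(E^c)\le\binom n2\,8n^{-3}\le4/n$. The law of the sample restricted to $E$ has the density
$$\mathcal L(x)=\sum_{S'}\Pr(S=S')\,p_{|S'|}(x_{S'}),\qquad\text{where } p_0=1.$$
Subtuples of separated tuples are separated. So, integrating $p_{|S'|}$ over the points outside $S$ gives at most $p_{|A|}(x_A)$, where $A=S\cap S'$. For given $S$ and $A$, the sets $S'$ with $S\cap S'=A$ have total probability at most $\varepsilon^{|A|}$. Hence, on $E$,
$$\mathrm E[\mathcal L\mid S,\mathbf X_S]\le1+Y,\qquad\text{where } Y=\sum_{\emptyset\ne A\subset S}\varepsilon^{|A|}p_{|A|}(\mathbf X_A).$$
Using Jensen's inequality and $(1+Y)^{-1/2}\ge1-Y^\gamma$, we find that the Hellinger affinity $a$ between $\bar P$ and $\Pi^{\otimes n}$ satisfies
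$$a\ge\int\sqrt{\mathcal L}=\mathrm E[\mathbb I_E\,\mathcal L^{-1/2}]\ge\Pr(E)-\mathrm E[\mathbb I_E\,Y^\gamma].$$
Since $y\mapsto y^\gamma$ is subadditive and $\Pr(A\subset S)=\varepsilon^{|A|}$, the last expectation is at most the sum in the statement. Finally, $\mathrm{TV}^2\le2(1-a)$. ∎

We apply this lemma with $\gamma=s/(d-s)$, which is at most $1$ for $s\le d/2$. Suppose that
$$\int p_r^{1+\gamma}\le r!\,(C\log n)^r\qquad\text{for all }1\le r\le n.\tag{4}$$
Then the sum in Lemma L1 is at most $\sum_{r\ge1}(C\varepsilon^{d/(d-s)}n\log n)^r$. For $\varepsilon=c(n\log n)^{-(d-s)/d}$, it can be made arbitrarily small by the choice of $c$. So, it remains to construct priors satisfying (4).

For monotone curves, we perturb the slope at all scales, as did Häggström and Mossel (1998) and Arias-Castro et al. (2008). We make the perturbations only square summable, and afterwards discard the places where monotonicity fails.

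Let $L=\lceil3\log_2n\rceil+1$. Let $\xi_0,\ldots,\xi_L$ be independent centered stationary Gaussian processes with covariance $(1+|t|)e^{-|t|}$. Define
$$W(t)=L^{-1/2}\sum_{i=0}^L2^{-i}\xi_i(2^it).$$
This process has continuously differentiable paths, with $1/L\le\mathrm EW(t)^2\le2$ and $\mathrm EW'(t)^2\le2$. The next lemma rests on a form of local nondeterminism (Berman, 1973).

**Lemma L2.** *Let $\Sigma(\mathbf t)$ be the covariance matrix of $(W(t_1),\ldots,W(t_r))$. It is nonsingular for separated $\mathbf t\in[0,1]^r$, and the integral of $\det\Sigma(\mathbf t)^{-1/2}$ over these $\mathbf t$ is at most $r!\,(CL)^r$.*

*Proof. First step.* Let $\psi$ be a smooth function with compact support, and let $\tau$ be a finitely supported signed measure. The spectral density of $\xi_0$ is proportional to $(1+x^2)^{-2}$. So, Fourier inversion and the Cauchy–Schwarz inequality give $\mathrm{Var}\int\xi_0\,d\tau\ge c_\psi\{\int\psi(x-z)\,d\tau(x)\}^2$ for every $z$. Rescaling and adding, we get
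$$\mathrm{Var}\int W\,d\tau\ge\frac{c_\psi}L\sum_{i=0}^L\Big\{\int2^{-i}\psi(2^i(x-z))\,d\tau(x)\Big\}^2.\tag{5}$$

Let $n^{-3}\le g\le D\le1$ and $t-z\ge g$. Let $F$ consist of $z$ and finitely many points at distance at least $D$ from $[z,t]$. We claim that
$$\mathrm{Var}\{W(t)\mid W(y),\,y\in F\}\ge\frac cL\,g^2\{1+\log(D/g)\}.\tag{6}$$
The left side equals $\mathrm{Var}\int Wd\tau$, where $\tau$ is the unit mass at $t$ minus a signed measure on $F$. Put $x=\min\{t-z,D\}$. We apply (5) with two functions supported in $(-1,1)$.

- Take $\psi(0)=1$ and center it at $t$. The term with $x/2<2^{-i}\le x$ gives the lower bound $cx^2/L$.
- Take $\psi(y)=y$ on $[0,1/2]$ and center it at $z$. Whenever $2(t-z)\le2^{-i}\le D$, the integral in (5) equals $t-z$. This gives the lower bound $cx^2\{\log_2(D/x)-2\}/L$.

Together, they give the lower bound $cx^2\{1+\log(D/x)\}/L$. This expression increases in $x$ on $(0,D]$, and $x\ge g$. So, (6) follows.

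*Second step.* Suppose that $t_1<\cdots<t_r$. Put $g_i=t_{i+1}-t_i$ for $1\le i<r$, and $g_0=g_r=1$. Ties between gaps occur only on a null set and can be broken arbitrarily, with $g_0$ and $g_r$ treated as the longest. Reveal $W(t_1)$ first, and then reveal the values $W(t_{i+1})$ in decreasing order of $g_i$.

For $1\le i<r$, let $a<i<b$ be the nearest indices with longer gaps, and put $D_i=\min\{g_a,g_b\}$. When $W(t_{i+1})$ is revealed, the points already revealed are $t_{a+1}$ and some points at distance at least $D_i$ from $[t_{a+1},t_{i+1}]$. The determinant is the product of the successive conditional variances. So, (6) gives
$$\det\Sigma(\mathbf t)^{-1/2}\le(C\sqrt L)^r\prod_{i=1}^{r-1}\frac1{g_i\sqrt{1+\log(D_i/g_i)}}.$$

Form a binary tree whose root is the longest of $g_1,\ldots,g_{r-1}$, and whose two subtrees are built in the same way from the gaps to its left and to its right. Then $D_i$ is the length of the parent of gap $i$, and $D_i=1$ at the root. There are at most $4^r$ possible trees.

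For a fixed tree, keep only the constraints $n^{-3}\le g_i\le D_i$, and integrate over children before their parents. Each integration contributes at most
$$\int_{n^{-3}}^{D}\frac{dg}{g\sqrt{1+\log(D/g)}}\le2\sqrt{1+3\log n}\le C\sqrt L.$$
Integrating over $t_1$, and summing over the trees and the $r!$ orderings, we get the result. ∎

**Proof of Theorem 4.** Let $W_2,\ldots,W_d$ be independent copies of $W$. Put $b=1/(160d)$, $I=[1/4,3/4]$ and
$$\phi(t)=(t,\ t+bW_2(t),\ \ldots,\ t+bW_d(t)),\qquad t\in I.$$
Let $H=b\sum_j(|W_j|+|W_j'|)$ on $I$, and $H=0$ elsewhere. Since $\mathrm E\int H\le2bd$, the event $\mathcal E=\{\int H\le4bd\}$ has probability at least $1/2$.

Let $H^*(t)$ be the supremum of the averages of $H$ over intervals containing $t$. The Hardy–Littlewood inequality states that $|\{H^*>y\}|\le(2/y)\int H$. So, on $\mathcal E$, the closed set $F=\{t\in I:H^*(t)\le1/5\}$ has measure at least $1/4$. For $t<t'$ in $F$ and every $j$, we have
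$$b|W_j(t)|\le1/5\qquad\text{and}\qquad b|W_j(t')-W_j(t)|\le(t'-t)/5.$$
Thus $\phi(F)\subset[0,1]^d$, and every coordinate of $\phi$ has difference quotients in $[4/5,6/5]$ on $F$.

Let $\nu$ be the image under $\phi$ of the uniform distribution on $F$. Its marginal densities are at most $5$, and the first one is at most $4$. By linear interpolation, it is carried by a strictly increasing curve. Our prior is the law of $\nu$ given $\mathcal E$.

Dropping the restrictions to $\mathcal E$ and $F$, we get
$$\mathrm E[\nu^{\otimes r}\mid\mathcal E]\le2\cdot4^r\int_{I^r}\mathrm{Law}\{\phi(t_1),\ldots,\phi(t_r)\}\,d\mathbf t.$$
On the right side, given the first coordinates $\mathbf t$, the other coordinates have a Gaussian density bounded by $C^r\det\Sigma(\mathbf t)^{-(d-1)/2}$. For $\gamma=1/(d-1)$, the $(1+\gamma)$-th power of this density therefore has integral at most $C^r\det\Sigma(\mathbf t)^{-1/2}$. Lemma L2 now gives (4) with $s=1$, and the theorem follows from Lemma L1. ∎

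**Proof of Theorem 5.** Put $m_0=0$. Let $m_j=m_{j-1}+d$ if this number is at most $js$, and $m_j=m_{j-1}+1$ otherwise. By induction, $js-d<m_j\le js$.

Starting from the unit cube, we retain $2^{m_j}$ dyadic cubes of side $2^{-j}$ as follows. If $m_j-m_{j-1}=d$, each retained cube keeps all its children. Otherwise, each keeps one pair of diagonally opposite children, chosen uniformly and independently.

Let $f_j$ be the uniform density on the retained cubes of side $2^{-j}$. Its nonzero value is $D_j=2^{jd-m_j}\asymp2^{j(d-s)}$. Each step divides the mass of a cube equally between the two halves of every coordinate, so $f_j$ has uniform marginals. The weak limit $\nu$ of these densities is a copula. It is carried by a set $\Gamma$ with $N_j(\Gamma)\le2^{js}$ for all $j$. Given the first $j$ steps, the restrictions of $\nu$ to different cubes of side $2^{-j}$ are independent, and their mean has density $f_j$.

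*When $s\le d/2$.* We use the copulas $(1-\varepsilon)\Pi+\varepsilon\nu$. Separated points lie in different cubes of side $2^{-L}$. So, on separated tuples, $p_r(x_1,\ldots,x_r)=\mathrm E\prod_if_L(x_i)$.

For $i\ge2$, let $j_i<L$ be the last level at which $x_i$ shares a cube with one of $x_1,\ldots,x_{i-1}$. Average first over the choices made inside the cube of level $j_r+1$ that contains $x_r$. This leaves the other factors unchanged and replaces $f_L(x_r)$ by $f_{j_r+1}(x_r)\le D_{j_r+1}$. Repeating this, we get
$$p_r\le\prod_{i=2}^rD_{j_i+1}.$$
Given the earlier points, the set of $x_i$ with $j_i=j$ has volume at most $(i-1)2^{-jd}$. Also, $D_{j+1}^{1+\gamma}\le C2^{jd}$ for $\gamma=s/(d-s)$. Integrating over $x_r,\ldots,x_1$ in turn gives
$$\int p_r^{1+\gamma}\le(r-1)!\,(CL)^{r-1}.$$
So, (4) holds, and the result follows from Lemma L1.

*When $s>d/2$.* Let $\varepsilon=c\,\varepsilon_n(s)$, and let $j$ be the largest level with $\varepsilon D_j\le1$. We use the copulas $(1-\varepsilon f_j)\Pi+\varepsilon\nu$, which give mass at least $\varepsilon$ to $\Gamma$. Total variation distance is lower semicontinuous under weak convergence. So, we may replace $\nu$ by $f_l$, provided that our bound is uniform in $l>j$.

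Let $(f_i')$ be an independent copy of $(f_i)$, and put $M_i=\int f_if_i'$ and $\lambda=n\varepsilon^2$. Since $\int(f_l-f_j)(f_l'-f_j')=M_l-M_j$, the second moment of the likelihood ratio is
$$\mathrm E\{1+\varepsilon^2(M_l-M_j)\}^n\le\mathrm E\,e^{\lambda(M_l-M_j)}.$$

Each cube of level $i$ retained in both copies contributes $v_i=2^{-id}D_i^2\asymp2^{-(2s-d)i}$ to $M_i$. Given the first $i$ steps, $M_{i+1}-M_i$ is a sum of $M_i/v_i$ independent centered terms, each bounded by $Cv_i$. By Hoeffding's lemma, for $x\ge0$,
$$\mathrm E[e^{xM_{i+1}}\mid\text{first }i\text{ steps}]\le\exp\{(x+Cx^2v_i)M_i\}.$$

We iterate this from level $l$ down to level $j$. The $v_i$ decay geometrically. So, if $\lambda v_j$ is small, the coefficient stays below $2\lambda$ and ends below $\lambda+\lambda'$, where $\lambda'=C\lambda^2v_j$. If $\lambda'$ is small, the same iteration from level $j$ down to level $0$ gives
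$$\mathrm E\,e^{\lambda(M_l-M_j)}\le\mathrm E\,e^{\lambda'M_j}\le e^{2\lambda'}.$$

Finally, $v_j\asymp\varepsilon^{(2s-d)/(d-s)}$, so that $\lambda^2v_j\asymp n^2\varepsilon^{(3d-2s)/(d-s)}$. This quantity, and with it $\lambda v_j$, is as small as we wish when $\varepsilon/\varepsilon_n(s)$ is small. So, the second moment can be brought arbitrarily close to $1$, and the total variation distance arbitrarily close to $0$. ∎
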